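# Leveling the Grid by Successive Shortest Paths: Tight Bounds with and without Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornelsen, Karrenbauer, and Li recover the missing DC coefficients of an image with $n$ blocks of $N\times N$ pixels by successive shortest paths inside a separator recursion. This takes $O(Nn^{3/2})$ queue operations, and they asked whether the separators are needed only in the analysis. We show that their bound is the limit of the method. For square grids and even $N$, there are grid-leveling instances with polynomially bounded costs on which the augmenting paths have total length $\Omega(Nn^{3/2})$. This holds for every choice of sources, sinks, and ties, either without recursion or with any prescribed balanced first cut. Without recursion, every fixed order of the nodes can be forced to $\Omega(n^2)$, and the uniformly random order to $\Omega(n^2/\log^3 n)$.

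Nevertheless, we construct a non-uniform random order for which the non-recursive algorithm, with early stopping and lexicographic tie-breaking, needs only $O(Nn^{3/2})$ expected queue operations on every grid-leveling instance. For general apex graphs, no such order exists.

## 1 Introduction

Image formats like JPEG store the average brightness of each block of pixels in one number, the DC coefficient. If these numbers are lost or encrypted, they can be estimated by shifting the blocks until their borders fit together [13]. Cornelsen, Karrenbauer, and Li [6] call this task *grid leveling*. They solve its dual, a min-cost flow problem on a grid with one additional node, by cutting the grid in two, solving both parts, and repairing the solution along shortest paths.

In their experiments, the recursion had almost no effect on the mean running time. The plain successive shortest-path algorithm did equally well when each search was stopped at the first sink. They therefore asked whether the separators have to be computed at all, or whether it suffices to use them in the analysis of the number of queue operations [6, Sect. 5].

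We determine the best worst-case bound that this method can achieve, with or without recursion. The answer to their question turns out to depend on the order in which the sources are processed.

**1.1 Related Work.** The successive shortest-path algorithm with potentials is classical [9], and Lipton and Tarjan [14] combined augmenting paths with separators for planar matching. Zadeh [18] forced exponentially many augmentations by sending flow back and forth through a subnetwork, using exponential capacities. We borrow the back-and-forth idea for grids with unit capacities.

Other methods are now asymptotically faster. Karczmarz and Sankowski [11] use cost scaling to obtain $\tilde O(n^{4/3}\log C)$ time for planar unit-capacity networks with $O(n)$ edges and costs bounded by $C$. For polynomially bounded integer data, min-cost flow takes nearly linear time on planar graphs [8] and almost linear time in general [5]. Our lower bounds thus concern the method of [6] and not the problem itself.

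The closest work on the order of the sources deals with *unweighted* bipartite matching. There, shortest augmenting paths have expected total length $O(n\log n)$ in a uniformly random order [4], and total length $O(n\log^2 n)$ in every order [2]. Bosek et al. [3] achieve total search time $O(m\sqrt n)$ on $m$ edges in every order. We will see that none of these bounds carries over to successive shortest paths with costs, even on a grid. We are not aware of an earlier subquadratic bound for the non-recursive algorithm on grids with arbitrary costs.

Our upper bound uses backwards analysis [17]. Orders that mix randomness with locality have been used for another purpose by Amenta, Choi, and Rote [1]. Further borrowed ideas are credited where they occur.

**1.2 Our contribution.** For square grids, even $N$, and costs polynomial in $nN$, we prove three lower bounds on the total length of the augmenting paths.

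- It can be $\Omega(Nn^{3/2})$ even if all sources, sinks, and ties are chosen with full knowledge of the instance. The same holds for the recursive algorithm with any prescribed balanced first cut (Theorem 4.1).
- Without recursion, it can be $\Omega(n^2)$ for every deterministic early-stopping implementation that learns the magnitudes of the costs only through its searches. This includes all fixed orders, even those derived from separators (Theorem 4.2).
- Without recursion, it can be $\Omega(n^2/\log^3 n)$ with high probability for every random rule that treats the sources symmetrically, such as the uniformly random order (Theorem 4.3).

We then construct a random order that meets the first bound. With this order and a lexicographic tie-breaking rule, the non-recursive algorithm settles each node $O(N\sqrt n)$ times in expectation, for all grids, all $N$, and arbitrary costs (Theorem 5.1). Separators are used only to shuffle the sources, and the network is never split. The constant in this bound is very large.

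Hence the recursion can be dropped, but no analysis can give the bound of [6] for an arbitrary order. In the larger class of apex graphs treated in [6], the early-stopping algorithm can be quadratic in every order (Theorem 4.4).

Sect. 2 recalls the problem and the algorithms. In Sect. 3, we show how to wire flow networks into a grid. The lower bounds follow in Sect. 4, and the random order in Sect. 5.

## 2 The Grid-Leveling Problem

Let $V$ be the node set of an $n_1\times n_2$ grid, and let $n=n_1n_2$. Adjacent nodes $v,w$ are joined by edges $(v,w)_\alpha$ and $(w,v)_\alpha$ for $\alpha=1,\dots,N$. We are given integers $d(v,w)_\alpha=-d(w,v)_\alpha$ and $u(v)\ge0$. The task is to find *levels* $0\le h(v)\le u(v)$ that minimize
$$\sum_{(v,w)_\alpha}\max\{0,\;h(v)-h(w)-d(v,w)_\alpha\}.$$

In the dual network, each grid edge has capacity 1 and cost $d$. There is an *apex* $\hat v$, with uncapacitated edges $(v,\hat v)$ of cost $u(v)$ and $(\hat v,v)$ of cost 0 for all $v\in V$. The *deficiency* of a node under a pseudo-flow is its inflow minus its outflow. Nodes of positive deficiency are *sources*, and nodes of negative deficiency are *sinks*.

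A residual edge from $v$ to $w$ of cost $c$ has *reduced cost* $c-h(v)+h(w)$. It is *tight* if this is zero. Levels are *valid* if no reduced cost is negative. A pseudo-flow with valid levels is cheapest among all pseudo-flows, also fractional ones, with the same deficiencies. If all deficiencies vanish, then $h-h(\hat v)$ solves the grid-leveling problem [6, Lemma 4.1].

A *run* of the successive shortest-path algorithm first saturates the edges of negative cost. We denote the resulting residual network by $H$. Its costs are non-negative, and a source of deficiency $b$ is said to hold $b$ *units*. The run then repeatedly chooses a source, a sink, and a simple shortest residual path between them. It sends one or more units along this path, within the capacities and deficiencies. Valid levels exist throughout [9].

The *length* of a run is the total number of edges on its paths. It is a lower bound on the number of queue operations if the paths are found by Dijkstra's algorithm. It also bounds the time of any implementation that updates the flow edge by edge.

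The *recursive algorithm* of [6] partitions $V$ into two sets of at most $2n/3$ nodes each, without looking at the costs. It solves both parts with separate copies of the apex and aligns their levels. It then saturates the cut edges of negative reduced cost and augments as above.

The question in [6] concerns the following special runs. A node is *settled* when it is extracted from the queue.

**Algorithm 1: Early Stopping**

```
saturate all edges of negative cost;  h ← 0;
while there is a source do
    choose a source s;
    run Dijkstra from s on the reduced costs until a sink t is settled;
    for each settled node v do  h(v) ← h(v) + dist(t) − dist(v);
    augment along the path from s to t;
```

Sinks are never raised. In a grid-leveling network, the apex therefore keeps level 0 and has a tight edge to every sink. A search that settles the apex finishes along one of these edges without scanning the others.

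## 3 Transformation from Wiring Diagrams

In this section and in Sects. 4.1–4.3, $N$ is even and the grid has size $\ell\times\ell$, where $n=\ell^2$ is sufficiently large.

We group the $N$ values $d(v,w)_\alpha$ of two adjacent nodes into $N/2$ pairs. Each pair forms one of four elements, where $M$ is a large integer.

| Element | Pair of values | Effect in $H$ |
|---|---|---|
| blank | $(M,-M)$ | capacity 2 at cost $M$ in each direction |
| link | $(0,0)$ | capacity 2 at cost 0 in each direction |
| arc of cost $a>0$ | $(a,-M)$ | capacity 2 at cost $a$ from $v$ to $w$, and at cost $M$ back |
| dipole | $(M,M)$ | only edges of cost $M$; deficiency $+2$ at $v$ and $-2$ at $w$ |

Only dipoles create deficiencies. Unspecified pairs are blank. We set $u(v)=M$ except at designated *outlets*. In all our diagrams, no sink is an outlet or is incident to a link or an arc.

A *routing* of a set of units is a possibly fractional flow that carries them to the apex along links, arcs, and the edges from outlets to the apex.

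**LEMMA 3.1.** *Suppose that the set of all units has a routing of cost less than $M$. After each augmentation of any run, the flow sent in $H$ consists of a cheapest routing of the units sent so far and of flow on edges from the apex to the initial sinks.*

*Proof.* The flow $g$ sent so far is cheapest in $H$ for its node balances. Restrict the given routing to the units sent and add flow on the free edges leaving the apex. This yields a flow with the same balances and cost less than $M$. Since $g$ is integral, it uses no edge of cost $M$.

This holds at all times, so no augmenting path uses such an edge or its reverse. Each path thus enters its sink from the apex. Being simple, it leaves the apex nowhere else. Hence the remainder of $g$ is a routing, and it must be a cheapest one. ∎

We next describe a diagram, the *pump*, that turns a growing supply into an alternating flow. Let $k$ be even. The links form two node-disjoint parts.

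- The *reservoir* contains all sources, which hold $2k$ units in total.
- The *track* is a tree of single links. It contains a path, called the *wire*, and *sites* $p_1,\dots,p_k$, which need not be distinct. Every link of the wire separates the odd-numbered sites from the even-numbered ones. We set $p_{k+1}=p_1$.

For $j=1,\dots,k$, *entry* $j$ is an arc of cost $j$ from the reservoir to $p_j$. *Exit* $j$ is an arc of cost $j$ from $p_{j+1}$ to an outlet that has $u=0$ and no links. There are no other arcs or outlets.

The reservoir *serves* a set of $2j$ units if its links can carry them to the tails of entries $1,\dots,j$, two units for each entry. We require that it serves the set of all units, and we set $M=2k(k+1)+1$.

**LEMMA 3.2.** *Consider a run on a pump such that, for every $j$, the reservoir serves the first $2j$ units sent. Then the run has $2k$ paths, and each traverses every link of the wire.*

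*Proof.* A routing of $2j$ units sends $2j$ units through entries and $2j$ units through exits. Its cost is therefore at least $4(1+\dots+j)$. Equality holds exactly if it saturates the entries and exits $1,\dots,j$ and uses no others. In that case entry $i+1$ and exit $i$ cancel at $p_{i+1}$ for $i<j$, and the track carries a net flow of two units from $p_1$ to $p_{j+1}$. For a served set, such a routing exists.

The case $j=k$ shows that Lemma 3.1 applies. Since the track is a tree, the net flow on each link of the wire after $2j$ units is 2 for odd $j$ and 0 for even $j$. Every path starts with a grid edge and thus carries one unit. Hence both paths that lead from $2j-2$ to $2j$ units traverse every link of the wire. ∎

Our reservoirs are built from rectangles, which we call *hubs*.

**LEMMA 3.3.** *Consider a rectangular grid with $m\ge2$ columns and capacity $\kappa$ in each direction between adjacent nodes. Suppose that balanced supplies and demands are placed on its first and last columns, with at most $\kappa$ at each node and total supply at most $\kappa m$. Then they can be routed.*

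*Proof.* By the max-flow min-cut theorem, it suffices to show that a node set $X$ with $c$ boundary edges has net supply at most $\kappa c$ in absolute value. This is clear if $c\ge m$.

Otherwise, some column contains no boundary edge. After complementing $X$ if necessary, this column is disjoint from $X$. Each node of $X$ in the first or last column is joined to it by a horizontal segment that contains a boundary edge. These segments are edge-disjoint, so there are at most $c$ such nodes. ∎

## 4 Forcing Long Paths

**4.1 Arbitrary Orders and Cuts.** We first show that the analysis in [6] is tight in both $n$ and $N$, whichever separators are used.

**THEOREM 4.1.** *Let $N$ be even, and let $(V_1,V_2)$ partition a square grid with $|V_1|,|V_2|\le 2n/3$. There is an instance with costs polynomial in $nN$ on which every run has length $\Omega(Nn^{3/2})$. The same holds for every execution of the recursive algorithm whose first cut is $(V_1,V_2)$.*

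*Proof.* Call a row or column *mixed* if it meets both sets. Suppose that fewer than $\ell/2$ rows and fewer than $\ell/2$ columns are mixed. The other rows and columns intersect, so they all lie in the same set. This leaves fewer than $n/4$ nodes for the other set, a contradiction.

After transposing and reflecting the grid, we can thus choose $m=2\lfloor \ell/8\rfloor$ rows, each with a horizontal cut edge whose left end lies in column $c=\lceil \ell/2\rceil$ or further right. We build a pump with $k=mN/2$.

Columns $c-m,\dots,c-1$ form a hub with $N/2$ links between adjacent nodes. In each chosen row, we place $N/2$ dipoles on the chosen cut edge, with the source at its left end. We join this source to the hub by a horizontal path with $N/2$ links on each edge.

Column $c-m-1$ belongs to the track, except that the link between rows $m/2+1$ and $m/2+2$ is omitted. Its nodes in rows $2,\dots,m+1$ each serve as $N/2$ sites, with the odd numbers above the gap and the even numbers below it. Their entries come from the hub, and their exits lead to outlets in column $c-m-2$. The wire starts at the top of the track column, winds through columns $1,\dots,c-m-3$, and returns along row $\ell$. It has $\Omega(n)$ links.

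By Lemma 3.3 with $\kappa=N$, the reservoir serves every set of an even number of units. By Lemma 3.2, every run has $mN$ paths of length $\Omega(n)$.

All dipoles lie on the first cut. The recursive calls therefore create no deficiencies and leave all levels at zero, whatever cuts they use. The final merge starts from the network $H$ and is a run as above. ∎

**4.2 Deterministic Orders.** An implementation of Algorithm 1 is *blind* if it is deterministic and, apart from the signs of $d$, reads the cost of a residual edge only after the tail has been settled at least once. For instance, it may follow the raster order, a space-filling curve, or a nested dissection order. It may also adapt its choices to earlier searches.

**THEOREM 4.2.** *Let $N$ be even. For every blind implementation, there is an instance on the square grid with costs polynomial in $n$ on which its run has length $\Omega(n^2)$.*

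*Proof.* We draw two interleaved combs of links in the upper half of the grid. The left comb consists of column 1 and rows $2,6,10,\dots$ without their last nodes. The right comb consists of column $\ell$ and rows $4,8,12,\dots$ without their first nodes. A wire of $\Omega(n)$ links in the lower half joins the two combs to a tree.

We fill the rows between consecutive teeth with disjoint dipoles. This gives $k=\Omega(n)$ sources, each holding two units and adjacent to both combs. A single arc of cost 1 leads from the left comb to an outlet with $u=0$ in row 1. Let $M=(k+3)^2$.

The remaining data are fixed during the run. When the implementation chooses its $i$-th distinct source, that source receives *rank* $i$. It becomes an outlet with $u=2+i$, and one of its blanks is replaced by an arc of cost 1 to a comb specified below. This changes no sign, and it affects only residual edges that leave this source. Sending every unit directly to the apex costs $k^2+5k<M$, so Lemma 3.1 applies however these data are fixed.

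No source is settled before it is chosen. Indeed, a path to it that avoids the apex ends with an edge of cost $M$ and contains at most four reversed arc edges of cost $-1$. The apex is reached at cost at most $k+2<M-4$, and its level is minimal. Hence the implementation cannot read the data before they are fixed.

A unit of rank $i$ pays $2+i$ at its own outlet, or 2 by way of the combs. Only two units can take the second option. In a cheapest routing, these are two units of highest rank among those sent.

Now let a source of rank $i\ge3$ be chosen for the first time. Its first unit must replace one of these two units, namely one of lower rank, or either one if both have the same source. We attach the new source to the comb that the replaced unit does not enter. The augmenting path then carries one unit and changes the net flow on every link of the wire. Thus at least $k-2$ paths have length $\Omega(n)$. ∎

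**4.3 Uniformly Random Orders.** A random rule for choosing sources is *symmetric* if it depends only on their current and past deficiencies and is invariant under renaming them. Examples are a uniformly random order of the nodes, a uniformly random order of the units, and a fresh uniform choice in each iteration.

Such a rule empties all regions at nearly the same rate. A reservoir then has to carry only the fluctuations, and these fit through the perimeter of a region. We lay it out like a fat-tree [12].

**THEOREM 4.3.** *Let $N$ be even. There is an instance on the square grid with costs polynomial in $n$ on which every symmetric rule yields a run of length $\Omega(n^2/\log^3 n)$ with probability $1-o(1)$, however sinks and ties are chosen.*

*Proof.* Let $k=2\cdot4^q$ and $m_i=2^i(\lceil\sqrt{8\ln k}\,\rceil+2)$. We define rectangular tiles $Q_0,\dots,Q_q$. Each tile has a *port*, a set of reservoir nodes in its last column. Its track nodes are connected in the grid and include its top and bottom rows.

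The tile $Q_0$ is

```
#  #  #
#  p  s
#  o  t
#  #  #
```

Here the nodes `#` and the site $p$ belong to the track. There is a dipole from $s$ to $t$, an entry from $s$ to $p$, and an exit from $p$ to the outlet $o$. The port is $\{s\}$.

We obtain $Q_i$ as follows.

1. Place two copies of $Q_{i-1}$ one above the other, with $m_i$ rows between them.
2. Place the mirror image of this arrangement to the right, with $m_i$ columns in between. These columns form a hub of single links. Link each port node of the four copies to its neighbor in the hub.
3. Turn the $m_i$ rows between the two right copies into paths of links that start at the hub. Their right ends form the port of $Q_i$.
4. Add a top row, a bottom row, and a first column of track nodes. These connect the track nodes of the four copies.

The side lengths satisfy $L_i\le 2L_{i-1}+m_i+2$, so $L_q=O(q^{3/2}2^q)$. Place $Q_q$ next to its mirror image and link their ports row by row. We take the largest $q$ for which this fits into the upper half of the grid. Then $k=\Omega(n/\log^3 n)$. In each of the two tiles, choose a spanning tree of links on the track nodes. Join the two trees by a wire of $\Omega(n)$ links in the lower half.

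Site $p_j$ lies in the left or right tile according to the parity of $j$. The base-4 digits of $\lfloor (j-1)/2\rfloor$, least significant first, select the nested subtiles from the largest to the smallest. The site numbers in a copy of $Q_i$ then form a residue class modulo $k/4^i$. So the copy contains $j4^i/k$ of the entries $1,\dots,j$, up to an error of 1.

Let $X$ count those of the first $2j$ units that come from this copy. Condition on how many sources have sent zero, one, and two units. By symmetry, $X$ is then a sum of $4^i$ numbers in $[0,2]$ drawn without replacement, with mean $2j4^i/k$. Hoeffding's inequality for such sums [10] gives
$$\Pr\big[\,|X-2j4^i/k|\ge\delta\,\big]\le 2\exp\big(-\delta^2/(2\cdot4^i)\big).$$
For $\delta=2^i\sqrt{8\ln k}$, this is $2k^{-4}$. There are fewer than $2k$ copies of tiles and $k$ values of $j$. Hence, with probability at least $1-4/k^2$, the supply and demand in every copy of $Q_i$ differ by at most $m_i$, for all $i$ and $j$. For $i=0$, they always differ by at most 2.

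Spread each difference evenly over the port of its copy. Every port link then carries at most 2. The hub of a copy of $Q_i$ has to route a total of at most $(4m_{i-1}+m_i)/2\le 2m_i$, which is possible by Lemma 3.3. At the top, the two differences cancel. Thus the reservoir serves the first $2j$ units for every $j$. For $j=k$ all differences vanish, so the diagram is a pump. Lemma 3.2 yields $2k$ paths of length $\Omega(n)$. ∎

**4.4 General Apex Graphs.** Theorem 4.1 of [6] allows prescribed supplies and arbitrary costs on the edges leaving the apex. The apex itself can then be the reservoir, and no order helps.

**THEOREM 4.4.** *For every even $k$, there is a network with $4k+1$ nodes, unit capacities, and costs in $\{0,\dots,k\}$ on which every run of Algorithm 1 has length at least $k^2$. Without its apex, the underlying simple graph is a forest of maximum degree at most 3.*

*Proof.* Take a path on $2k$ nodes with free edges in both directions. Its first $k/2$ nodes are the odd-numbered sites, and its last $k/2$ nodes are the even-numbered ones. Add $k$ sources with one unit each and free edges to the apex. For each $j$, add a sink $t_j$ of demand 1 and edges $(\hat v,p_j)$ and $(p_{j+1},t_j)$ of cost $j$, where $p_{k+1}=p_1$.

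After $j$ augmentations, the levels are non-negative and vanish on the remaining sinks. Any other flow that takes the same units to $j$ sinks differs from the current one by residual cycles and by residual paths from a filled sink $a$ to a remaining sink $b$. Such a path costs at least $h(a)-h(b)\ge0$. So the current flow is cheapest among all these flows.

As in Lemma 3.2, it therefore uses exactly the entries and exits $1,\dots,j$, and it sends one unit from $p_1$ to $p_{j+1}$. Every augmentation thus traverses the middle of the path, which has more than $k$ edges. ∎

## 5 Meeting the Lower Bound without Recursion

We now return to grid leveling, with arbitrary $n_1$, $n_2$, and $N$.

**THEOREM 5.1.** *There are a tie-breaking rule and a random order of the units, whose distribution depends only on the grid and the initial deficiencies, with the following property. On every grid-leveling instance, Algorithm 1, sending one unit at a time, settles each node $O(N\sqrt n)$ times in expectation. It thus performs $O(Nn^{3/2})$ expected queue operations.*

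The proof has three steps. First, the set of units sent so far assigns an *owner* to each node, and the last search can have settled a node only if it ended at that node's owner. Second, it is rare that many regions all have a possible last unit whose search ends outside these regions. Third, we choose an order that hides which region sent the last unit.

**5.1 Dealing with Ties and the Apex.** We obtain a network $H'$ from $H$ by deleting the apex and giving each $v\in V$ a private copy $v'$ of it. The copy is reached by an uncapacitated edge $(v,v')$ of cost $u(v)$. Let $W$ be the set of these $2n$ nodes.

A node $t$ may absorb $\beta(t)$ units. Here $\beta(t)$ is its demand if $t$ is an initial sink, $\infty$ if $t$ is a copy, and 0 otherwise. We denote the amount absorbed so far by $y(t)$, and call $t$ *open* if $y(t)<\beta(t)$.

To break ties, fix a bijection $\iota:W\to\{0,\dots,2n-1\}$. Costs and levels become pairs of integers, ordered lexicographically. An edge of $H'$ of cost $c$ gets cost $(c,2n)$, and its reverse gets $(-c,-2n)$. The initial levels are $h_0(v)=(0,\iota(v))$, which are valid.

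A *step* for a unit $s$ runs Dijkstra's algorithm from the node of $s$ until an open node $t$ is settled. It raises the levels as in Algorithm 1, sends $s$ to $t$, and increments $y(t)$. Remaining ties are broken arbitrarily.

**LEMMA 5.1.** *The steps, taken in any order, simulate a run of Algorithm 1 whose levels on $V$ are the first components of $h$. That run settles at most two additional nodes per step.*

*Proof.* We identify the copies with the apex and keep an additional flow $z(t)$ on each edge $(\hat v,t)$, with $y(t)+z(t)\le\beta(t)$. The true sinks are the grid nodes at which this inequality is strict. In particular, they are open.

The only true residual edges not represented in $H'$ leave the apex or leave a node with $z(t)>0$. Such a node is open. Up to its first open node $t$, a step is therefore a correct execution of Dijkstra's algorithm in the true network.

If $t$ is a true sink, we are done. If $t$ is a copy, we continue from the apex to any true sink. Otherwise $z(t)>0$, and we continue along the reverse of $(\hat v,t)$ and then to any true sink. Open nodes have never been raised, so the added edges are tight. We update $z$ accordingly. ∎

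We may thus work in $H'$. The next lemma is a version of the known fact that the Hungarian method finds minimal prices, cf. [7].

**LEMMA 5.2.** *After the steps for a set $S$ of units, the vectors $y=y_S$ and $h=h_S$ do not depend on the order of the steps. Let $o_S(v)$ be the node whose number $\iota$ is congruent modulo $2n$ to the second component of $h_S(v)$. If the last step settled $v$, then it ended at $o_S(v)$.*

*Proof.* The levels remain valid, satisfy $h\ge h_0$, and equal $h_0$ on open nodes. We claim the further invariant

(∗) every node can be reached by a tight residual path from a node $x$ with $h(x)=h_0(x)$.

It holds initially. Consider a step that ends at $t$ with distance $D$. Afterwards, the shortest-path tree on the settled nodes is tight, and the reverse of its path to $t$ is residual. So every settled node can be reached from $t$ by a tight residual path, and $h(t)=h_0(t)$.

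For an unsettled node $v$, take its old tight path. If this path contains no settled node, it is unchanged. Otherwise, let $w$ be its last settled node. The successor of $w$ is unsettled, so it has distance at least $D$. Hence $w$ has distance $D$ and is not raised. The part from $w$ to $v$ thus remains tight and residual. This proves (∗).

For a settled node $v$, we have also shown that $h(v)$ equals $h_0(t)$ minus the cost of a path. The second component of every cost is divisible by $2n$. This gives the last assertion, once uniqueness is proved.

Let $(g,y,h)$ and $(g',y',h')$ be the flows, absorptions, and levels of two executions for $S$. Decompose $g'-g$ into cycles and paths that are residual for $g$ and whose reversals are residual for $g'$. A path $P$ in this decomposition leads from a node $a$ with $y(a)>y'(a)$ to a node $b$ with $y(b)<y'(b)$. Then $b$ is open in the first execution and $a$ is open in the second. Validity gives
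$$h_0(a)-h_0(b)\le h(a)-h(b)\le \operatorname{cost}(P)\le h'(a)-h'(b)\le h_0(a)-h_0(b).$$
This is impossible, because $2n$ does not divide $\iota(a)-\iota(b)$. So there are only cycles, and $y=y'$.

Each cycle and its reversal have non-negative cost. Hence the cycle has cost zero, and its edges are tight under $h'$. An edge that is residual for $g$ but not for $g'$ lies on one of the cycles. Thus $h'$ is valid for $g$.

Now let $P$ be a path from $x$ to $v$ as in (∗) for the first execution. Then
$$h'(v)\ge h'(x)-\operatorname{cost}(P)\ge h_0(x)-\operatorname{cost}(P)=h(v).$$
By symmetry, $h=h'$. ∎

For $s\in S$, the vectors $y_S$ and $y_{S\setminus\{s\}}$ therefore differ at exactly one node, which we call $\tau(S,s)$. It is the end of the step for $s$ whenever $s$ is sent last among $S$.

**5.2 Counting Steps that Leave Their Regions.** For $R\subseteq W$, let $w(R)$ be the total capacity of the edges of $H'$ with exactly one end in $R$. We write $S\cap R$ for the units of $S$ that start in $R$. The following injectivity argument is a discrete relative of the one for M-functions [15].

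**LEMMA 5.3.** *Let $R_1,\dots,R_p\subseteq W$ be disjoint sets with finite $w(R_i)$, each with a fixed order of its units. Let $Z$ be a set of units outside their union $R$. For units $s_1,\dots,s_p$ of $R_1,\dots,R_p$, let $S$ consist of $Z$ and the $p$ prefixes that end at $s_1,\dots,s_p$. At most $\prod_i w(R_i)$ tuples $(s_1,\dots,s_p)$ satisfy $\tau(S,s_i)\notin R$ for all $i$.*

*Proof.* The net flow out of $R_i$ is $e_i(S)=|S\cap R_i|-y_S(R_i)$. It lies in a fixed interval of $w(R_i)+1$ integers. For a counted tuple, $e_i(S\setminus\{s_i\})=e_i(S)-1$, so $e_i(S)$ is not the smallest of them. It thus suffices to show that the vector $(e_1(S),\dots,e_p(S))$ determines a counted tuple.

Suppose that two counted tuples, with sets $S\ne S'$, have the same vector. After exchanging them if necessary, $I=\{i:|S\cap R_i|>|S'\cap R_i|\}$ is not empty. Let $R_I=\bigcup_{i\in I}R_i$ and $e_I=\sum_{i\in I}e_i$. Adding a unit to any set increases $y$ at exactly one node. So $e_I$ does not decrease when we add a unit inside $R_I$ or remove a unit outside $R_I$.

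For $i\in I$, such operations turn $S'$ into $S\setminus\{s_i\}$. Therefore $e_I(S\setminus\{s_i\})\ge e_I(S')=e_I(S)$. But $\tau(S,s_i)\notin R_I$ implies $e_I(S\setminus\{s_i\})=e_I(S)-1$, a contradiction. ∎

**5.3 A Hierarchical Shuffle.** We fix the constants
$$p=24,\qquad B=2^{24},\qquad K=2\sum_{j=1}^B\frac1j\le 36.$$

Round the side lengths of the grid up to powers of two, $\bar n_1\le\bar n_2$. The *pieces of height $r$* are given by the aligned rectangles of area $B^r$ whose first side is $\min\{2^{12r},\bar n_1\}$. A piece consists of the grid nodes in its rectangle and their copies of the apex, and it may be empty. Each piece of height $r\ge1$ splits into $B$ *children* of height $r-1$. The root piece $W$ has the least height $r^*$ with $B^{r^*}\ge\bar n_1\bar n_2$. Hence $2^{12r^*}\le2^{13}\sqrt n$.

A rectangle is either a square of side $2^{12r}$ or spans the first side of the grid. In both cases at most $4\cdot2^{12r}$ pairs of adjacent nodes cross its boundary. Each pair has total capacity $2N$. So every piece $R$ of height $r$ satisfies
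$$w(R)\le 8N\,2^{12r}.\tag{5.1}$$

Algorithm 2 computes a random order of the units of a piece, split into a *front* and a *back*. All its random choices are independent. The order in Theorem 5.1 is the one computed for $W$.

**Algorithm 2: Shuffle($R$)**

```
if R has height 0 then
    list the k units of R in a fixed order;
    front ← the first j units, for j uniform in {1,…,k} (empty if k = 0);
else
    call Shuffle on each of the B children;
    list their B fronts in a uniformly random order,
        followed by their B backs in a uniformly random order;
    draw j from {1,…,B} with probability 2/(Kj), and a fair bit φ;
    if φ = 0 then front ← the first j of these 2B segments;
    if φ = 1 then front ← all but the last j of these 2B segments;
back ← the rest of the list;
```

Let $F_R$ be the set of units in the front of $R$. If $R$ has children $R_1,\dots,R_B$, let $J$ be the set of indices of the children that supply the $j$ selected segments. Then $F_R\cap R_i=F_{R_i}$ for $i\in J$. For $i\notin J$, the set $F_R$ contains no unit of $R_i$ if $\varphi=0$, and all of them if $\varphi=1$.

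We call $(J,\varphi)$ the *pattern*. It is independent of the results for the children, and each pattern has probability
$$\frac{1}{K\,|J|\binom{B}{|J|}}.\tag{5.2}$$

Let $\mu_R(S)=\Pr[F_R=S]$. Let $\lambda_R(S,s)$ be the probability that $S$ is the set of units up to and including $s$ in the order of $R$. We define the weight $a_R(S,s)=\lambda_R(S,s)/\mu_R(S)$, and set it to 0 if $\mu_R(S)=0$.

**LEMMA 5.4.** *We have $\lambda_R(S,s)=a_R(S,s)\,\mu_R(S)$ for all $S$ and $s$. If $s$ is a unit of the child $R_i$, then*
$$\lambda_R(S,s)\le K\,a_{R_i}(S\cap R_i,s)\,\Pr[F_R=S\text{ and }i\in J].$$

*Proof.* The first assertion says that $\mu_R(S)=0$ implies $\lambda_R(S,s)=0$. This is clear at height 0. At larger heights it follows from the inequality, so we may assume it for the children.

Write $S_l=S\cap R_l$. If $s$ lies in the front of $R_i$, let $J'$ consist of $i$ and the children whose fronts are listed earlier, and let $\varphi'=0$. Otherwise, let $J'$ consist of $i$ and the children whose backs are listed later, and let $\varphi'=1$. Outside $R_i$, the units listed before $s$ are exactly those that the pattern $(J',\varphi')$ would put into $F_R$.

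Either of the two random permutations produces a given set $J'\ni i$ with probability $(|J'|-1)!\,(B-|J'|)!/B!$. This is $K$ times the probability (5.2). We drop the condition that $s$ lies in the front or in the back, and use independence. This gives
$$\lambda_R(S,s)\le K\sum_{(J',\varphi')}\Pr[(J,\varphi)=(J',\varphi')]\;\lambda_{R_i}(S_i,s)\prod_{l\in J'\setminus\{i\}}\mu_{R_l}(S_l),$$
where the sum is over the patterns with $i\in J'$ that agree with $S$ on the children outside $J'$. Substituting $\lambda_{R_i}=a_{R_i}\mu_{R_i}$ proves the inequality. ∎

**5.4 Bounding the Queue Operations.** For a piece $R$ and a set $Z$ of units outside $R$, let
$$Y_R^Z=\max_{t\in W}\;\sum_{\substack{s\in F_R\\ \tau(Z\cup F_R,\,s)=t}}a_R(F_R,s).$$
This random variable is the largest total weight of possible last units with a common end. We write $\|Y\|_p=(\mathbb E\,Y^p)^{1/p}$. As in moment inequalities of Rosenthal type [16], we will bound a sum by its largest term and by products of distinct terms.

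**LEMMA 5.5.** *For every piece $R$ of height $r$ and every set $Z$ of units outside $R$,*
$$\|Y_R^Z\|_p\le\eta_r:=2^{22}N\,2^{12r}.$$

*Proof.* A piece of height 0 has $k\le4N$ units. Only the last unit of its front has non-zero weight, and this weight is $k$.

Let $r\ge1$ and write $F=F_R$. For $i\in J$, put
$$X_i(t)=\sum_{\substack{s\in F_{R_i}\\ \tau(Z\cup F,\,s)=t}}a_{R_i}(F_{R_i},s),\qquad\text{and let}\qquad X=\max_{t\in W}\sum_{i\in J}X_i(t).$$
Dividing the inequality of Lemma 5.4 by $\mu_R(S)$ and summing over $s$ gives
$$Y_R^Z\le K\max_t\mathbb E\Big[\sum_{i\in J}X_i(t)\;\Big|\;F\Big]\le K\,\mathbb E[X\mid F].$$
By Jensen's inequality, $\|Y_R^Z\|_p\le K\|X\|_p$.

Define
$$\Lambda=\max_{i\in J}\max_{t\in W}X_i(t),\qquad 
\Psi=\sum_{\substack{(i_1,\dots,i_p)\in J^p\\ \text{distinct}}}\;\;\sum_{t\notin R_{i_1}\cup\dots\cup R_{i_p}}\;\prod_{l=1}^pX_{i_l}(t).$$
We claim that
$$X\le p\Lambda+\Psi^{1/p}.\tag{5.3}$$
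Fix $t$, and let $A$ be the sum of the $X_i(t)$ over all $i\in J$ with $t\notin R_i$. At most one child is omitted, so the full sum is at most $A+\Lambda$. If $A\le(p-1)\Lambda$, we are done. Otherwise, sum over the distinct indices one after the other. Each index ranges over terms of total value at least $A-(p-1)\Lambda$. Hence $\Psi\ge(A-(p-1)\Lambda)^p$, which proves (5.3).

We now condition on the pattern. The fronts $F_{R_i}$ with $i\in J$ are then independent, with distributions $\mu_{R_i}$. Given all but the $i$-th of them, $\max_tX_i(t)$ equals $Y_{R_i}^{Z'}$ for a fixed set $Z'$. By induction, its $p$-th moment is at most $\eta_{r-1}^p$. Therefore $\mathbb E\,\Lambda^p\le B\eta_{r-1}^p$, that is,
$$\|\Lambda\|_p\le2\eta_{r-1}.\tag{5.4}$$

Next, fix one tuple of indices in $\Psi$, say $(1,\dots,p)$, and condition also on the fronts of the other children. This fixes the set $Z'$ of those units of $Z\cup F$ that lie outside $R'=R_1\cup\dots\cup R_p$. Since $a_{R_l}\mu_{R_l}=\lambda_{R_l}$, the expected contribution of the tuple is at most
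$$\sum_{S_1,\dots,S_p}\;\sum_{s_1\in S_1,\dots,s_p\in S_p}\;\prod_{l=1}^p\lambda_{R_l}(S_l,s_l)\;\mathbf 1\big[\tau(Z'\cup S_1\cup\dots\cup S_p,\,s_l)\notin R'\big].$$
This is the expected number of tuples counted in Lemma 5.3 when the orders of $R_1,\dots,R_p$ are drawn independently by Algorithm 2. By that lemma and (5.1), it is at most $(8N2^{12(r-1)})^p$. There are at most $B^p$ tuples of indices, so
$$\|\Psi^{1/p}\|_p\le 8BN\,2^{12(r-1)}=32\,\eta_{r-1}.\tag{5.5}$$

Combining (5.3)–(5.5), we obtain
$$\|Y_R^Z\|_p\le36\,(48+32)\,\eta_{r-1}\le2^{12}\eta_{r-1}=\eta_r.\qquad∎$$

*Proof of Theorem 5.1.* Fix $v\in W$. By Lemmas 5.2, 5.4, and 5.5, the expected number of steps that settle $v$ is at most
$$\sum_S\sum_{\substack{s\in S\\ \tau(S,s)=o_S(v)}}\lambda_W(S,s)
=\sum_S\mu_W(S)\sum_{\substack{s\in S\\ \tau(S,s)=o_S(v)}}a_W(S,s)
\le\mathbb E\,Y_W^{\emptyset}\le 2^{35}N\sqrt n .$$
In the simulated run of Lemma 5.1, a grid node is settled in addition only when it receives a unit as a true sink. This happens at most $4N$ times.

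The bound per node in the theorem and in Sect. 1.2 is for the nodes of the grid. It does not cover the apex, which may be settled once in each of the $O(Nn)$ steps, at constant cost.

Only the cheapest residual edge to each neighbor has to be relaxed, as in [6, Sect. 4.2]. A node of $H'$ has at most five neighbors, so settling it causes $O(1)$ queue operations. Summing over all nodes gives $O(Nn^{3/2})$. ∎

For square grids and even $N$, Theorems 4.1 and 5.1 show that the best worst-case expected number of queue operations of Algorithm 1 is $\Theta(Nn^{3/2})$, the same as for the recursive algorithm.

We have not optimized the constants, and we make no claim about the speed of Algorithm 2 on real images. Moreover, the costs in Sect. 4 grow with $n$, whereas those of 8-bit images do not. Our lower bounds therefore leave open whether simple orders suffice at a fixed bit depth, which would explain the experiments in [6].

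## References

[1] N. Amenta, S. Choi, and G. Rote. Incremental constructions con BRIO. In *Proc. SoCG*, 2003.

[2] A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. *Journal of the ACM*, 66(5), 2019. arXiv:1707.06063.

[3] B. Bosek, D. Leniowski, P. Sankowski, and A. Zych. Online bipartite matching in offline time. In *Proc. FOCS*, 2014.

[4] K. Chaudhuri, C. Daskalakis, R. D. Kleinberg, and H. Lin. Online bipartite perfect matching with augmentations. In *Proc. INFOCOM*, 2009.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.

[6] S. Cornelsen, A. Karrenbauer, and S. Li. Leveling the grid. In *Proc. ALENEX*, pages 45–54, 2012.

[7] G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. *Journal of Political Economy*, 94(4):863–872, 1986.

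[8] S. Dong, Y. Gao, G. Goranci, Y. T. Lee, R. Peng, S. Sachdeva, and G. Ye. Nested dissection meets IPMs: Planar min-cost flow in nearly-linear time. In *Proc. SODA*, 2022. arXiv:2205.01562.

[9] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2):248–264, 1972.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] A. Karczmarz and P. Sankowski. Min-cost flow in unit-capacity planar graphs. In *Proc. ESA*, 2019. arXiv:1907.02274.

[12] C. E. Leiserson. Fat-trees: Universal networks for hardware-efficient supercomputing. *IEEE Transactions on Computers*, C-34(10):892–901, 1985.

[13] S. Li, A. Karrenbauer, D. Saupe, and C.-C. J. Kuo. Recovering missing coefficients in DCT-transformed images. In *Proc. ICIP*, 2011. arXiv:1209.1673.

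[14] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 9(3):615–627, 1980.

[15] W. C. Rheinboldt. On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows. *Journal of Mathematical Analysis and Applications*, 32:274–307, 1970.

[16] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.

[17] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, pages 37–67. Springer, 1993.

[18] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
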